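# Stability Confines Conformal Frequency Calibration to a Staircase of Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Two forecasters who hold almost the same record of past errors should issue almost the same prediction interval. A conformal quantile restarted at an announced break has this property. Adaptive conformal inference (ACI), which holds the share of misses over $M$ forecasts within $O(1/M)$ of target, does not. We ask how closely a stable method can hold that share. Call a method $L$-stable if changing every past error by at most $\varepsilon$ changes the interval's half width by at most $L\varepsilon$. On independent errors, among methods whose individual intervals approach the stated coverage, the best rate is exactly
$$M^{-1+1/(2k+2)},\qquad k=\lfloor\log_2(L+1)\rfloor .$$
The rate is $M^{-3/4}$ at the quantile's own value $L=1$. It improves only at $L=3,7,15,\dots$, and no finite $L$ gives ACI's rate. A cascade of $k$ smoothed trackers attains each step without knowing the law of the errors or the length of the period. The matching lower bound holds even for a method that knows the law. We also find the exact rate when the half width may make small jumps.

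## 1 Introduction

A conformal method turns past forecast errors, called scores, into a threshold, the half width of the next interval. The scores are seldom exact, since prices get revised and machines round differently. A forecaster who must defend an interval would like a small change in the scores to cause only a small change in the threshold. We call this need stability.

Li (2026) studies two other needs after a break whose date is announced. Conformal reliability asks that each interval cover with the stated probability. Frequency calibration asks that a finished period contain the stated share of misses. The restarted quantile serves the first, and restarted ACI serves the second at rate $1/M$. An appendix of that paper also records a failure of stability. Two machines computed the inputs differently in the last bit, and one adaptive baseline then had different reliability gaps at the 50th forecast in at least 994 of 1,000 replications of every configuration.

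The two restarts differ sharply in stability. A quantile moves by at most $\varepsilon$ when every score does. ACI moves by a whole step when a score crosses its threshold by any amount. That discontinuity looks easy to remove, since one can replace the miss indicator by a steep ramp. But the period is still judged by its true misses, and the ramp miscounts every score that lands on it. We ask how much frequency calibration survives when the threshold must be stable.

1. **A stable method for each step.** In Section 2 we stack $k$ smoothed trackers, each run on the residuals of the one before. In Section 3 we prove that this cascade is $(2^k-1)$-stable and has frequency gap $O(M^{-1+1/(2k+2)})$.
2. **Nothing between the steps.** We prove there that no reliable method with $L<2^{k+1}-1$ does better. This settles the rate at every $L$, including the values where it jumps, with no logarithmic factor.
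3. **A rate between the two known ones.** For reliable methods that are monotone and commute with shifts, as quantiles do, the best rate is $M^{-3/4}$.
4. **The value of small jumps.** In Section 4 we allow discontinuities of order $t^{-\theta}$ at time $t$ and find the best rate for every $L\ge1$ and $\theta>0$.

## 2 Problem setup

We work within one cell, the stretch that follows an announced break, and count time from the break. The scores $s_1,s_2,\dots$ are independent with distribution function $F$. The target miss rate is $\alpha\in(0,1)$, and $q^*$ is the $(1-\alpha)$-quantile of $F$.

A method issues a real threshold $q_t=Q_t(s_1,\dots,s_{t-1};\omega)$, where $Q_t$ is measurable. The seed $\omega$ is independent of the cell's scores and holds any randomization and earlier history. We take $Q_t$ to be defined on all real sequences, which loses nothing, since a method for nonnegative scores can first take positive parts. A miss is $\mathrm{err}_t=\mathbf 1\{s_t>q_t\}$, so a negative threshold gives an empty interval. For a set $I$ of times write $S_I=\sum_{t\in I}(\mathrm{err}_t-\alpha)$, and write $S_M$ when $I=\{1,\dots,M\}$. The frequency gap and the reliability gap of Li (2026) are
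$$G_M=\frac{|S_M|}{M},\qquad \Delta_t=\mathbb E\,|F(q_t)-(1-\alpha)| .$$

Informally, the class below asks that the scores be spread evenly near the target quantile.

**Definition 1 (Score laws).** Fix $0<f_{\min}\le f_{\max}$. The class $\mathcal H$ holds every continuous $F$ with a density between $f_{\min}$ and $f_{\max}$ on a neighbourhood of $q^*$. A law in $\mathcal H$ is *regular* if it has a bounded density on the whole line that is continuous at $q^*$.

The laws in $\mathcal H$ are those of the independent cells in Li's class. Uniform scores and absolute Gaussian errors are regular. Our upper bounds hold on every law in $\mathcal H$, and our lower bounds hold on each regular law separately.

Intuitively, the next definition bounds how much a method can magnify an error in its inputs.

**Definition 2 (Stability).** A method is *$L$-stable* if, for every $t$, every seed and all sequences $s$ and $s'$,
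$$|Q_t(s;\omega)-Q_t(s';\omega)|\le L\,\|s-s'\|_\infty .\tag{1}$$
It is *$L$-stable with slack $\delta_t$* if (1) holds with $\delta_t$ added on the right.

**Bits.** The margin $s_t-q_t$ decides a miss, and an $L$-stable method magnifies input errors in the margin by at most $L+1$. The integer $k=\lfloor\log_2(L+1)\rfloor$ thus counts the whole bits of precision that the margin may lose.

**Reliable methods.** We call a method *reliable* on $F$ if $T^{-1}\sum_{t\le T}\Delta_t\to0$. Some condition of this kind is needed. On bounded scores a fixed schedule of empty and full intervals is $0$-stable and has $G_M\le1/M$.

### 2.1 The cascade

Let $\phi(x)=\min\{1,\max\{0,x+\tfrac12\}\}$, a ramp of width one. Each layer of Algorithm 1 runs ACI's recursion with this ramp in place of the miss indicator, and its ramp is exactly as wide as its step. Each layer hands its residual to a slower layer with a narrower ramp. A small random dither removes any need for a smooth density.

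> **Algorithm 1. The cascade.**
>
> **Require:** level $\alpha$, number of layers $k\ge1$, exponent $0<a<1/(2k)$, initial threshold $q_0$.
>
> Set $x_1\gets q_0$ and $x_2,\dots,x_k\gets0$. For $t=1,2,\dots$:
>
> 1. Set $g_t=t^{-2a}$ and draw $\zeta_t$ independently and uniformly from $[-\sqrt{g_t},\sqrt{g_t}]$.
> 2. Issue $q_t=\zeta_t+x_1+\dots+x_k$, observe $s_t$, and set $z\gets s_t-\zeta_t$.
> 3. For $j=1,\dots,k$, set $z\gets z-x_j$ and then $x_j\gets x_j+g_t^{\,j}\bigl(\phi(z/g_t^{\,j})-\alpha\bigr)$.

The cascade stores $k$ states. It uses neither the density bounds nor the length of the cell.

## 3 The staircase of rates

This section gives the best frequency gap at every level of stability, and Table 1 shows the first steps. Whenever $L$ is given, $k$ stands for $\lfloor\log_2(L+1)\rfloor$. Appendix A holds the proofs.

**Table 1.** The best rate of a reliable method changes only when $L+1$ reaches a power of two.

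| stability | best frequency gap | attained by |
|---|---|---|
| $0\le L<1$ | $M^{-1/2}$ | the oracle threshold $q^*$ |
| $1\le L<3$ | $M^{-3/4}$ | one layer |
| $3\le L<7$ | $M^{-5/6}$ | two layers |
| $7\le L<15$ | $M^{-7/8}$ | three layers |

Intuitively, layer $j$ remembers about $g^{-j}$ scores, of which the layer before it miscounts a share $g^{j-1}$. Each layer therefore leaves about $g^{-1/2}$ misses uncorrected. Nothing corrects the last ramp, which leaves about $\sqrt{Mg^k}$. The two sizes agree at $g=M^{-1/(k+1)}$.

**Theorem 1 (Both gaps of the cascade).** *Fix $k\ge1$ and $1/(2k+2)\le a<1/(2k)$. Algorithm 1 is $(2^k-1)$-stable. For every $F\in\mathcal H$ and every $q_0$,*
$$\Delta_t=O(t^{-a})\qquad\text{and}\qquad(\mathbb E\,G_M^2)^{1/2}=O(M^{-1+a}).$$

The constants depend only on $k$, $a$, the density bounds, the size of the neighbourhood on which they hold, and $|q_0-q^*|$. The scores need not be bounded.

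Intuitively, a method that holds its miss count must follow the near ties, the scores that land next to their thresholds. If their margins are pushed up, later thresholds must rise by as much. A perturbation can push such a margin in two ways, by raising the score and by moving earlier scores so that the threshold falls. Repeating this on rarer ties over a longer span doubles the response of the margin, and an $L$-stable method cannot afford $k+1$ doublings.

**Proposition 1 (Some time scale must fail).** *Fix $L\ge0$ and a regular $F$. There are $c_0>0$ and $R_0$ such that the following holds for every $L$-stable method, every integer $R\ge R_0$ and every window of $R^{k+1}$ consecutive times. Cut the window into consecutive blocks of length $R^j$, and let $p_j$ be the average of $\mathbb P(|S_I|>c_0\sqrt R)$ over those blocks $I$. Let $\bar\Delta$ be the average of $\Delta_t$ over the window. Then*
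$$\bar\Delta+p_1+\dots+p_{k+1}\ge c_0 .$$

A period of length $T$ has room for $R$ of order $T^{1/(k+1)}$, which gives the lower bound.

**Theorem 2 (Lower bound for stable methods).** *Fix $L\ge0$ and a regular $F$, and let $a=1/(2k+2)$. There are $c>0$ and $T_0$ such that, for every $T\ge T_0$ and every $L$-stable method,*
$$\frac1T\sum_{t\le T}\Delta_t\le c\quad\Longrightarrow\quad\frac1T\sum_{M\le T}\mathbb P\bigl(G_M\ge c\,M^{-1+a}\bigr)\ge c .\tag{2}$$

The method may know both $F$ and $T$. Its reliability gap need only be small on average, so the bound also covers stable smoothings of ACI whose gap settles at a small constant.

**Corollary 1 (The exact rate).** *Fix $L\ge1$ and a regular $F$, and let $a=1/(2k+2)$. The cascade with $k$ layers is $L$-stable and reliable, and it has $\mathbb EG_M=O(M^{-1+a})$. No reliable $L$-stable method has $\mathbb EG_M=o(M^{-1+a})$. Moreover, no method with $\mathbb EG_M=O(M^{-1+a})$, stable or not, has $\Delta_t=O(t^{-a'})$ for any $a'>a$.*

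Stability thus limits the frequency exponent, and at that limit it costs nothing in the reliability exponent. The last assertion is the known tradeoff between the two gaps (Gui et al., 2026; Liang et al., 2026), written for our criteria.

Intuitively, a quantile owes its stability to two structural properties, so the bound at $L=1$ applies to every method that shares them. Let a method take an initial threshold $q_0$. It is *monotone* if raising $q_0$ or any score never lowers a threshold. It is *shift equivariant* if adding a constant to $q_0$ and to all scores adds that constant to every threshold.

**Corollary 2 (Monotone methods).** *On a regular law, no reliable, monotone and shift equivariant method has $\mathbb EG_M=o(M^{-3/4})$. The cascade with $k=1$ and $a=1/4$ has all three properties and attains $O(M^{-3/4})$.*

The bound covers every reliable rolling quantile, and every reliable weighted quantile whose weights and level do not depend on the scores. ACI escapes it because raising $q_0$ just past $s_1$ lowers its next threshold.

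## 4 When small jumps help

A method run in finite precision is never exactly continuous, and a user may accept jumps that are small enough. This section shows that the staircase survives small jumps and measures what larger ones gain.

Intuitively, a threshold that may jump by $\delta$ can steer the exact miss count at speed $\delta$. That helps once the speed exceeds the frequency gap that the cascade leaves.

**Theorem 3 (The exact rate with slack).** *Fix $L\ge1$ and $\theta>0$, and let*
$$a=\min\Bigl\{\frac1{2k+2},\ \frac{\theta}{2k+1}\Bigr\}.$$
*Some method that is $L$-stable with slack $O(t^{-\theta})$ has $\Delta_t=O(t^{-a})$ and $(\mathbb EG_M^2)^{1/2}=O(M^{-1+a})$ on every $F\in\mathcal H$. Conversely, for every regular $F$ and every $\delta\ge0$ there are $c>0$ and $T_0$ such that (2) holds with this $a$ for all $T\ge T_0$ and all $L$-stable methods with slack $\delta t^{-\theta}$.*

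At $L=1$, jumps of order $t^{-3/4}$ gain nothing, and larger jumps of order $t^{-\theta}$ give the rate $M^{-1+\theta/3}$. The method adds to the cascade a small push, whose sign says whether the true misses so far exceed those its last ramp has counted.

## 5 Related work

**Tradeoffs between the two gaps.** ACI is due to Gibbs and Candès (2021). We use its form on the score scale (Angelopoulos et al., 2023), with the decaying steps and summation by parts of Angelopoulos et al. (2024). Li (2026) asks whether one method can have both best rates, and two later papers show that none can. Gui et al. (2026) prove that enforcing $G_M=O(M^{-\beta})$ on every sequence costs a cumulative reliability gap of order $T^{\max\{1/2,\beta\}}$ on independent scores. Liang et al. (2026) measure reliability in root mean square. They prove that a pair of exponents is attainable exactly when the two sum to at most one and the reliability exponent is at most one half. Liu (2026) finds the cost in set size of a hard quota on misses. The methods in these three papers all feed back the exact miss count. Theorem 2 shows that frequency exponents above $1-1/(2k+2)$ are closed to reliable $L$-stable methods, even on one known law.

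**Smoothed and cascaded updates.** Smoothing the indicator in a recursive quantile estimate is an established idea (Amiri and Thiam, 2014). Wu et al. (2025) consider a fully smoothed conformal update and keep the hard indicator in the method they propose. Running a filter again on its own residuals is Tukey's (1977) twicing, and cascades of integrators appear in multistage sigma-delta modulation (Chou et al., 1989). Dither comes from quantization (Schuchman, 1964). Our contribution is the choice of ramps and time scales that makes these parts optimal, together with the lower bound.

**Stable algorithms.** Ahn et al. (2022) study the reproducibility of optimization under inexact operations, and Kumabe and Yoshida (2023) study Lipschitz continuous graph algorithms. The link between monotonicity and nonexpansiveness in Corollary 2 is due to Crandall and Tartar (1980). None of these concerns the count of misses. Our lower bound starts from the integration by parts behind the Cramér–Rao inequality and repeats it across time scales.

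## 6 Limitations and broader impacts

The cascade's stability holds on every sequence, but its two rates need independent scores with one law within the cell. ACI's frequency guarantee holds on every bounded sequence, and we claim no such guarantee. The lower bound concerns a positive share of the period lengths up to $T$, so it does not settle the case of a single audit date known in advance. We have not optimized constants or run experiments, and the higher steps may show only in very long cells.

**Broader impacts.** Stability lets an auditor reproduce an interval from slightly different data to a guaranteed tolerance. It is a worst-case property. An unstable method may still agree across machines on most runs, as ACI did in Li's check, and our results do not diagnose the baseline that failed there.

## 7 Conclusion

For a reliable method, a frequency gap near $1/M$ requires thresholds that react sharply to small changes in the scores. A method whose margins lose at most $k$ whole bits of precision has best rate $M^{-1+1/(2k+2)}$, and a cascade of $k$ smoothed trackers attains it. A forecaster who wants the stability of the restarted quantile can therefore have the rate $M^{-3/4}$ and no better. We do not know whether the same steps hold for dependent scores.

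## Appendix A. Full proofs

We write $\|X\|_2=(\mathbb EX^2)^{1/2}$ for a random variable $X$. The constant $C$ may change from line to line.

### A.1 Proof of Theorem 1

Let $x_{j,t}$ be the state of layer $j$ when $q_t$ is issued. Put
$$z_{0,t}=s_t-\zeta_t,\qquad z_{j,t}=z_{j-1,t}-x_{j,t},\qquad\phi_{j,t}=\phi(z_{j,t}/g_t^j),$$
so that $z_{k,t}=s_t-q_t$. Until the last paragraph we use only $0<a<1/(2k)$.

**Stability.** With $\gamma=g_t^j$, the update of layer $j$ is
$$x_{j,t+1}=\operatorname{median}\bigl(x_{j,t}-\tfrac\gamma2,\ z_{j-1,t},\ x_{j,t}+\tfrac\gamma2\bigr)+\gamma\bigl(\tfrac12-\alpha\bigr).\tag{3}$$
It moves by at most $\varepsilon$ when both arguments do. By induction on time, a layer's states move by at most $\varepsilon$ when all its inputs do, and its residuals then move by at most $2\varepsilon$. So if every score moves by at most $\varepsilon$, then $x_{j,t}$ moves by at most $2^{j-1}\varepsilon$, and $q_t$ by at most $(2^k-1)\varepsilon$.

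**The dithered law.** Let the density bounds hold on $[q^*-2r,q^*+2r]$. Put $e_{1,t}=x_{1,t}-q^*$ and $e_{j,t}=x_{j,t}$ for $j\ge2$. Put $y_{j,t}=q^*+\sum_{i\le j}e_{i,t}$, so that $y_{0,t}=q^*$ and $z_{j,t}=z_{0,t}-y_{j,t}$ for $j\ge1$. Every $e_{j,t}$ is $O(t^{1-2aj})$ on every realization, so finitely many times affect only constants, and we take $t$ large.

Let $\mathbb E_t$ condition on the scores and dithers before time $t$. These determine the states, and $z_{0,t}$ is independent of them with distribution function $F_t(y)=\mathbb EF(y+\zeta_t)$. On $[q^*-r,q^*+r]$ its derivative
$$F_t'(y)=\frac{F(y+\sqrt{g_t})-F(y-\sqrt{g_t})}{2\sqrt{g_t}}$$
lies in $[f_{\min},f_{\max}]$ and is Lipschitz with constant $f_{\max}/\sqrt{g_t}$. Also $|F_t(q^*)-(1-\alpha)|\le f_{\max}\sqrt{g_t}$. Since $\phi$ is the distribution function of a uniform variable on $[-\frac12,\frac12]$,
$$\mathbb E_t\phi_{j,t}=1-\int_{-1/2}^{1/2}F_t(y_{j,t}+vg_t^j)\,dv .\tag{4}$$
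On the event $\mathcal A_t=\{\sum_j|e_{j,t}|\le r/2\}$, a Taylor expansion whose linear term integrates to zero gives
$$\bigl|\mathbb E_t\phi_{j,t}-1+F_t(y_{j,t})\bigr|\le f_{\max}\,g_t^{2j-1/2}.\tag{5}$$

**The states stay near the quantile.** Call a sequence negligible if it is $O(t^{-m})$ for every $m$. We show by induction on $j$ that $\mathbb P(|e_{j,t}|>3\varepsilon)$ is negligible for each $\varepsilon\in(0,r]$. Let $n=\lceil\sqrt t\,\rceil$ and $\mu=f_{\min}\varepsilon/2$. By the induction hypothesis we may discard an event of negligible probability and assume $\sum_{i<j}|e_{i,u}|\le\varepsilon/4$ for all $u\in[n,t]$. For such $u$, (4) gives
$$\mathbb E_u\phi_{j,u}\le1-F(q^*+\varepsilon/2)\le\alpha-\mu\qquad\text{whenever }e_{j,u}\ge\varepsilon .$$

Suppose $e_{j,t}>3\varepsilon$, and let $v\ge n$ be the first time such that $e_{j,u}\ge\varepsilon$ throughout $[v,t]$. Put
$$\Gamma_v=\sum_{u=v}^{t-1}g_u^j,\qquad N_v=\sum_{u=v}^{t-1}g_u^j(\phi_{j,u}-\mathbb E_u\phi_{j,u}).$$
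Then $3\varepsilon<e_{j,v}-\mu\Gamma_v+N_v$. If $v>n$, then $e_{j,v}\le\varepsilon+g_n\le2\varepsilon$. If $v=n$, then $e_{j,v}=O(n^{1-2aj})\le\mu\Gamma_n/2$, because $\Gamma_n$ has order $t^{1-2aj}$ and $2aj<1$. In both cases $v<t$ and $N_v\ge\varepsilon+\mu\Gamma_v/2$. For each fixed $v$, the Azuma–Hoeffding inequality bounds the probability of this by
$$\exp\Bigl(-\frac{2(\varepsilon+\mu\Gamma_v/2)^2}{g_n\Gamma_v}\Bigr)\le\exp(-4\varepsilon\mu\,t^{a}).$$
A union bound over $v$, and the same argument for $-e_{j,t}$, complete the induction. In particular $\mathbb P(\mathcal A_t^c)$ is negligible.

**The size of each layer.** We next show by induction on $j$ that
$$\|e_{j,t}\|_2=O(g_t^{\,j-1/2}).\tag{6}$$
Set $e_{0,t}=0$ and $\phi_{0,t}=\alpha$, so that (6) holds at $j=0$. For $j\ge1$ put $X_t=e_{j,t}-g_te_{j-1,t}$ and $d_t=\phi_{j,t}-\phi_{j-1,t}$. Subtracting the two updates gives
$$X_{t+1}=X_t+g_t^jd_t+(g_t-g_{t+1})e_{j-1,t+1}.$$
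On $\mathcal A_t$ there is $\lambda_t\in[f_{\min},f_{\max}]$, determined before time $t$, with
$$\mathbb E_td_t=-\lambda_te_{j,t}+O(g_t^{j-1/2}),\qquad\mathbb E_td_t^2\le C\bigl(g_t^{j-1}+|e_{j,t}|\bigr).\tag{7}$$
The first relation is (5) and the mean value theorem between $y_{j-1,t}$ and $y_{j,t}$. For $j=1$ it also uses the bound on $F_t(q^*)$, and for $j\ge2$ it uses $2(j-1)-\frac12\ge j-\frac12$. The second relation is trivial for $j=1$. For $j\ge2$ it holds because $|d_t|\le1$, and $d_t=0$ unless $z_{0,t}$ lies within $g_t^{j-1}/2$ of the segment from $y_{j-1,t}$ to $y_{j,t}$.

Off $\mathcal A_t$ set $\lambda_t=f_{\min}$. With $\xi_t=d_t-\mathbb E_td_t$ we have
$$X_{t+1}=(1-\lambda_tg_t^j)X_t+g_t^j(\xi_t+\rho_t),$$
where
$$\rho_t=(\mathbb E_td_t+\lambda_te_{j,t})-\lambda_tg_te_{j-1,t}+g_t^{-j}(g_t-g_{t+1})e_{j-1,t+1}.$$
Here $g_t^{-j}(g_t-g_{t+1})\le g_t/(tg_t^j)\le g_t$. The event $\mathcal A_t^c$ contributes negligibly, so (7) and the induction hypothesis give
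$$\|\rho_t\|_2\le Cg_t^{j-1/2},\qquad\mathbb E\xi_t^2\le C\bigl(g_t^{j-1}+\|X_t\|_2\bigr).$$
Let $v_t=\mathbb EX_t^2$ and $\beta_t=f_{\min}g_t^j$. We use $\mathbb E_t\xi_t=0$ and $(x+y)^2\le(1+\beta_t)x^2+(1+1/\beta_t)y^2$ with $y=g_t^j\rho_t$. This gives
$$v_{t+1}\le(1-\beta_t)v_t+Cg_t^{2j}\sqrt{v_t}+Cg_t^{3j-1}\le(1-\beta_t/2)v_t+C'g_t^{3j-1}.$$
Since $t\beta_t\to\infty$, we have $g_{t+1}^{2j-1}\ge(1-2/t)g_t^{2j-1}\ge(1-\beta_t/4)g_t^{2j-1}$ for large $t$. A bound $v_t\le C''g_t^{2j-1}$ with $C''\ge4C'/f_{\min}$ therefore passes from $t$ to $t+1$. As $e_{j,t}=X_t+g_te_{j-1,t}$, this proves (6).

**The reliability gap.** The density bound gives $|F(q)-(1-\alpha)|\le C|q-q^*|$ for all $q$. By (6), $\|q_t-q^*\|_2=O(\sqrt{g_t})$, so $\Delta_t=O(t^{-a})$.

**The smoothed count.** Summing the last layer's updates by parts gives
$$\sum_{t\le M}(\phi_{k,t}-\alpha)=g_M^{-k}e_{k,M+1}-e_{k,1}-\sum_{t=2}^M(g_t^{-k}-g_{t-1}^{-k})e_{k,t}.$$
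Since $g_t^{-k}-g_{t-1}^{-k}=O(g_t^{-k}/t)$, (6) yields
$$\Bigl\|\sum_{t\le M}(\phi_{k,t}-\alpha)\Bigr\|_2=O\Bigl(M^a+\sum_{t\le M}t^{a-1}\Bigr)=O(M^a).\tag{8}$$

**The true count.** On $\mathcal A_t$ the difference $\mathrm{err}_t-\phi_{k,t}$ has conditional mean $O(g_t^{k+1/2})$, by (5) and $k\ge1$. It vanishes unless $|z_{k,t}|\le g_t^k/2$, so its conditional second moment there is $O(g_t^k)$. Now $a\ge1/(2k+2)$ gives $g_t^{k+1/2}\le t^{a-1}$ and $g_t^k\le t^{2a-1}$. The sum of the conditional means up to $M$ thus has norm $O(M^a)$, and the remaining martingale has variance $O(M^{2a})$. With (8), this gives $\|S_M\|_2=O(M^a)$. ∎

### A.2 Proof of Proposition 1

Write $J=k+1$, so that $L+1<2^J$.

**Flattening the density.** Choose $\rho>1$ with $A:=1+\rho^2L<2^J$. On some open interval around $q^*$ the density $f$ lies between $f(q^*)/\rho$ and $\rho f(q^*)$. Let $\Lambda$ vanish at $q^*$ and have derivative $f$ on that interval and $f(q^*)$ elsewhere. Applying $\Lambda$ to all scores and thresholds preserves the misses and the reliability gaps, and it gives a $\rho^2L$-stable method.

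We may thus assume that $q^*=0$, that the density equals one on $[-3r,3r]$ for some $r>0$, and that it is at most $B$ everywhere. Then $\mathbb P(|q_t|>r)\le\Delta_t/r$. The margin $z_t=s_t-q_t$ is Lipschitz in the scores, and almost surely
$$\|\nabla z_t\|_1=1+\|\nabla q_t\|_1\le A.\tag{9}$$
In this proof $C$ depends only on $A$, $B$, $r$ and $J$. Let $\mathcal F_t$ be generated by the seed and $s_1,\dots,s_t$.

**Fields.** A *field on* a set $I$ of consecutive times is a vector $V=(V^i)_{i\in I}$, extended by zero to other times, with two properties. Its entries are functions of $s_1,\dots,s_{\max I}$ and the seed that are bounded and Lipschitz in the scores, uniformly in the seed. And $V^i=0$ whenever $|s_i|\ge3r$. Write $\operatorname{div}V=\sum_i\partial V^i/\partial s_i$.

The density of $s_i$ is constant where $V^i\ne0$. Integration by parts in each coordinate therefore gives
$$\mathbb E[V\cdot\nabla\Psi]=-\mathbb E[\Psi\operatorname{div}V],\qquad\mathbb E[\operatorname{div}V\mid\mathcal F_{\min I-1}]=0,\tag{10}$$
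for every function $\Psi$ of the seed and finitely many scores that is bounded and Lipschitz in the same sense.

**The induction.** Take $0<\eta\le\min\{r,1/(2B)\}$ and $0<c_0\le\eta^{3/2}$, and put $D=\eta^{3/2}\sqrt R$. We take $R$ large in terms of $\eta$, and in particular $\eta R\ge1$ and $D\ge1/\eta$.

For $j=0,\dots,J$ and each $t$ in the window, we build a field $W_t^{(j)}$ on the times that precede $t$ in its block of length $R^j$. It will satisfy
$$\|W^{(j)}_t\|_\infty\le1,\qquad\mathbb E(\operatorname{div}W^{(j)}_t)^2\le R^{2j}.\tag{11}$$
Let $m_j$ be the average over the window of $\mathbb E[1+W^{(j)}_t\cdot\nabla q_t]$. By (9), $m_j\le A$. We start from $W^{(0)}_t=0$, so $m_0=1$, and we prove
$$m_j\ge2m_{j-1}-C\bigl(\eta+\bar\Delta+\sqrt{p_j}\bigr).\tag{12}$$

**The construction.** Fix $j\ge1$, and write $h=R^{j-1}$, $H=R^j$, $w=\eta/h$ and $W_t=W_t^{(j-1)}$. Blocks of length $h$ are *short* and blocks of length $H$ are *long*. Time $u$ is a *near tie* if $|z_u|\le w$, which has probability at most $2Bw$ given $\mathcal F_{u-1}$.

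Let $\psi$ equal one on $[-\frac12,\frac12]$, vanish outside $(-1,1)$, and be linear in between. Let $\mathbf e_u$ be the $u$th coordinate vector. For a short block $K$ and $u\in K$ put
$$b_u=\psi\Bigl(\frac{z_u}w\Bigr)\psi\Bigl(\frac{s_u}{3r}\Bigr),\qquad\pi_u=b_u\prod_{v\in K,\,v<u}(1-b_v),\qquad V_K=\sum_{u\in K}\pi_u(\mathbf e_u-W_u).$$
The weights $\pi_u$ are nonnegative and sum to $1-\prod_u(1-b_u)\le1$. The vectors $\mathbf e_u$ and $W_u$ have disjoint supports. So $V_K$ is a field on $K$ with $\|V_K\|_\infty\le1$.

For a long block $I$, let $V_I$ be the sum of $V_K$ over its short blocks. For $t\in I$, let $P_t$ be the same sum over the short blocks of $I$ that precede the one containing $t$. Define
$$W_t^{(j)}=W_t+P_t .$$
Disjoint supports give $\|V_I\|_\infty\le1$ and $\|W_t\pm P_t\|_\infty\le1$.

**The divergence.** The product rule gives
$$\operatorname{div}V_K=\sum_{u\in K}\nabla\pi_u\cdot(\mathbf e_u-W_u)-\sum_{u\in K}\pi_u\operatorname{div}W_u .\tag{13}$$
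The gradient of $b_v$ vanishes unless $v$ is a near tie, and $\|\nabla b_v\|_1\le3A/w$. Also $\sum_u|\partial\pi_u/\partial b_v|\le2$, since the term $u=v$ is at most one and the terms $u>v$ sum to at most one. If $K$ holds $n_K$ near ties, the first sum in (13) is therefore at most $6An_K/w$ in absolute value. Conditioning on the past gives $\mathbb En_K^2\le2B\eta+(2B\eta)^2\le4B\eta$. So the first sum has mean square at most $Ch^2/\eta$.

By the Cauchy–Schwarz inequality, the square of the second sum is at most $\sum_u\pi_u(\operatorname{div}W_u)^2$. Since $\operatorname{div}W_u$ is $\mathcal F_{u-1}$-measurable, (11) at level $j-1$ bounds the expectation by $h\cdot2Bw\cdot h^2\le h^2$.

By the second part of (10), the divergences of different short blocks are orthogonal. Each of $V_I$ and $P_t$ sums at most $R$ short blocks, so
$$\mathbb E(\operatorname{div}V_I)^2\le\frac{CH^2}{\eta R},\qquad\mathbb E(\operatorname{div}P_t)^2\le\frac{CH^2}{\eta R}.\tag{14}$$
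Hence $\mathbb E(\operatorname{div}W_t^{(j)})^2\le2h^2+2CH^2/(\eta R)\le H^2$ for large $R$. This is (11) at level $j$.

**A count on target cannot follow the field.** Fix a long block $I$, and put
$$Z=\sum_{t\in I}\bigl(\phi(Hz_t)-\alpha\bigr),\qquad\kappa_t=H\,\mathbf 1\Bigl\{|z_t|<\frac1{2H}\Bigr\},\qquad\nu=\frac1H\sum_{t\in I}\kappa_t .$$
Then $\nabla Z=\sum_{t\in I}\kappa_t\nabla z_t$ almost surely, so $|V_I\cdot\nabla Z|\le AH\nu$. Also $|Z-S_I|\le\nu$. Since $\mathbb E[\kappa_t\mid\mathcal F_{t-1}]\le B$, we have $\mathbb E\nu^2\le B+B^2$.

Apply (10) with $\Psi$ equal to $Z$ clipped to $[-2D,2D]$. By (14),
$$\bigl|\mathbb E[\mathbf 1\{|Z|<2D\}\,V_I\cdot\nabla Z]\bigr|\le2D\,\|\operatorname{div}V_I\|_2\le C\eta H .$$
If $|Z|\ge2D$, then $|S_I|>D$ or $\nu\ge D$. We have $\mathbb E[\nu\mathbf 1\{|S_I|>D\}]\le C\,\mathbb P(|S_I|>D)^{1/2}$ and $\mathbb E[\nu\mathbf 1\{\nu\ge D\}]\le C/D\le C\eta$. Therefore
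$$\Bigl|\frac1H\sum_{t\in I}\mathbb E[\kappa_tV_I\cdot\nabla z_t]\Bigr|\le C\bigl(\eta+\mathbb P(|S_I|>D)^{1/2}\bigr).\tag{15}$$

**The doubling.** Fix $t\in I$, let $K$ be its short block, and put
$$Y_t=1+W_t\cdot\nabla q_t-P_t\cdot\nabla q_t .$$
This variable is $\mathcal F_{t-1}$-measurable. Both $|Y_t|$ and $|V_I\cdot\nabla z_t|$ are at most $A$.

Suppose that $\kappa_t>0$, that $|q_t|\le r$, and that $K$ holds no near tie other than $t$. Then $|z_t|\le w/2$ and $|s_t|\le3r/2$, so $b_t=1$ and $V_K=\mathbf e_t-W_t$. The margin $z_t$ does not depend on the scores of later blocks. Hence
$$V_I\cdot\nabla z_t=(P_t+\mathbf e_t-W_t)\cdot(\mathbf e_t-\nabla q_t)=Y_t .$$

The excluded cases carry little weight. For $u\ne t$, conditioning on the past of the later of the two times gives $\mathbb E[\kappa_t\mathbf 1\{|z_u|\le w\}]\le2B^2w$. These terms sum over $u\in K\setminus\{t\}$ to at most $2B^2\eta$. Likewise $\mathbb E[\kappa_t\mathbf 1\{|q_t|>r\}]\le B\Delta_t/r$. Finally, $\mathbb E[\kappa_t\mid\mathcal F_{t-1}]$ equals one when $|q_t|\le r$ and lies in $[0,B]$ otherwise. Together these give
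$$\bigl|\mathbb E[\kappa_tV_I\cdot\nabla z_t]-\mathbb EY_t\bigr|\le C(\eta+\Delta_t).$$

Let $\bar Y$ be the average of $\mathbb EY_t$ over the window. Average (15) over the long blocks, using Jensen's inequality and $D\ge c_0\sqrt R$. This yields $\bar Y\le C(\eta+\bar\Delta+\sqrt{p_j})$. The definitions give $m_j=2m_{j-1}-\bar Y$, which proves (12).

**The conclusion.** Iterating (12) gives
$$A\ge m_J\ge2^J-C\Bigl(\eta+\bar\Delta+\sum_{j\le J}\sqrt{p_j}\Bigr),$$
where $C$ does not depend on $\eta$, $c_0$ or $R$. Fix $\eta$ with $C\eta\le(2^J-A)/2$, and then fix $R_0$. Choose $c_0\le\eta^{3/2}$ with $C(c_0+J\sqrt{c_0})<(2^J-A)/2$. Then $\bar\Delta+\sum_jp_j<c_0$ is impossible. ∎

### A.3 Proof of Theorem 2 and of the lower bound in Theorem 3

Let the slack be $\delta t^{-\theta}$, and let $a$ be as in Theorem 3. The argument holds for every $L\ge0$, and Theorem 2 is the case $\delta=0$, $\theta=1$. Again write $J=k+1$.

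**Removing the slack.** Following McShane (1934), put
$$\tilde Q_t(s;\omega)=\inf_{s'\in\mathbb Q^{t-1}}\bigl\{Q_t(s';\omega)+L\|s-s'\|_\infty\bigr\}.$$
This method is measurable and $L$-stable, and $|\tilde Q_t-Q_t|\le\delta t^{-\theta}$. Mark its quantities with a tilde, and let $B_0$ bound the density of $F$. The two miss indicators at time $t$ differ with probability at most $B_0\delta t^{-\theta}$, and $\tilde\Delta_t\le\Delta_t+B_0\delta t^{-\theta}$.

**The windows.** Let $R=\lfloor\varepsilon T^{2a}\rfloor$ with a constant $0<\varepsilon\le1/4$, and take $T$ large. The two bounds on $a$ give $R^J\le T/4$ and $R^{J-1/2}\le\sqrt\varepsilon\,T^\theta$. Consider the windows $\{n+1,\dots,n+R^J\}$ for integers $n\in[T/4,3T/4]$. Every block $I$ of such a window satisfies
$$\mathbb E|\tilde S_I-S_I|\le B_0\delta\,(4/T)^\theta R^J\le4^\theta B_0\delta\sqrt{\varepsilon R}.$$
By Markov's inequality we can fix $\varepsilon$ so that $|\tilde S_I-S_I|>c_0\sqrt R/3$ has probability at most $c_0/(4J)$. Write $u_M=\mathbb P(|S_M|>c_0\sqrt R/3)$. Since $S_I=S_{\max I}-S_{\min I-1}$,
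$$\mathbb P(|\tilde S_I|>c_0\sqrt R)\le\frac{c_0}{4J}+u_{\max I}+u_{\min I-1}.$$

**Averaging.** Apply Proposition 1 to $\tilde Q$ on each window, and average over $n$. There are at least $T/3$ values of $n$, and each fixed position relative to the window runs over distinct times in $[1,T]$. Hence
$$c_0\le\frac3T\sum_{t\le T}\tilde\Delta_t+\frac{c_0}4+\frac{6J}T\sum_{M\le T}u_M .$$
If $T^{-1}\sum_{t\le T}\Delta_t\le c_0/24$, the first term is at most $c_0/4$ for large $T$. Then $T^{-1}\sum_{M\le T}u_M\ge c_0/(12J)$. Finally $c_0\sqrt R/3\ge cT^a\ge cM^a$ for a constant $c>0$ and all $M\le T$. Decreasing $c$ if needed gives (2). ∎

### A.4 Proof of the upper bound in Theorem 3

If $a=1/(2k+2)$, Theorem 1 applies with no slack. Otherwise $a=\theta/(2k+1)<1/(2k+2)$, so $g_t^{k+1/2}=t^{-\theta}$.

**The method.** Run the cascade with this $a$, leaving its updates unchanged. In place of its threshold $q_t$ issue
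$$q_t'=q_t+\frac{2f_{\max}}{f_{\min}}\,t^{-\theta}\sigma_t .$$
Here $\sigma_t$ is the sign of $Z_t=\sum_{u<t}d_u$, taken as $+1$ at zero, and $d_u=\mathbf 1\{s_u>q'_u\}-\phi_{k,u}$. This method is $L$-stable with slack $O(t^{-\theta})$. By (6) and $\theta\ge a$, it has $\Delta_t=O(t^{-a})$. By (8), it remains to show $\|Z_{M+1}\|_2=O(M^a)$.

**The restoring drift.** For large $t$, on $\mathcal A_t$, (5) and the bounds on $F_t'$ give
$$\sigma_t\mathbb E_td_t\le-f_{\max}t^{-\theta},\qquad\mathbb E_td_t^2\le C_1g_t^k .$$
Put $\tau=M^{-a}\min\{1,f_{\max}/(2C_1)\}$ and $\beta_t=\tau f_{\max}t^{-\theta}/2$. For $t\le M$ we have $M^{-a}\le\sqrt{g_t}$, so $\tau^2C_1g_t^k\le\beta_t$. We use $\cosh(x+y)\le(1+y^2)\cosh x+y\sinh x$ for $|y|\le1$, and $|\sinh x|\ge\cosh x-1$. On $\mathcal A_t$ these give
$$\mathbb E_t\cosh(\tau Z_{t+1})\le(1+\beta_t)\cosh(\tau Z_t)-2\beta_t|\sinh(\tau Z_t)|\le(1-\beta_t)\cosh(\tau Z_t)+2\beta_t .$$

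Let $n=\lceil M^a\rceil$, with $M$ large enough that these bounds apply and $\beta_t\le1$ for $n\le t\le M$. Since $|Z_n|\le M^a$, we have $\cosh(\tau Z_n)\le2$. Induction on $t$ then bounds the expectation of $\cosh(\tau Z_{M+1})$ on $\mathcal A_n\cap\dots\cap\mathcal A_M$ by two. As $\cosh x\ge x^2/2$ and $\mathbb P(\mathcal A_t^c)$ is negligible,
$$\mathbb EZ_{M+1}^2\le\frac4{\tau^2}+M^2\sum_{t\ge n}\mathbb P(\mathcal A_t^c)=O(M^{2a}).\qquad∎$$

### A.5 Proofs of Corollaries 1 and 2

**Corollary 1.** Since $2^k-1\le L$, Theorem 1 gives the upper bound. For a reliable $L$-stable method, Theorem 2 gives infinitely many $M$ with $\mathbb P(G_M\ge cM^{-1+a})\ge c/2$. This rules out $\mathbb EG_M=o(M^{-1+a})$.

For the last assertion we compare with the oracle, as Gui et al. (2026) do. Suppose both rates hold, and choose $b$ with $a<b<\min\{a',1/2\}$. Let $I$ be the $\lfloor T^{2b}\rfloor$ times that follow $T$. The centred binomial $\sum_{t\in I}(\mathbf 1\{s_t>q^*\}-\alpha)$ has mean absolute value of order $T^b$. The indicator $\mathbf 1\{s_t>q^*\}$ differs from $\mathrm{err}_t$ with probability $\Delta_t$. So that mean absolute value is at most
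$$\mathbb E|S_I|+\sum_{t\in I}\Delta_t=O(T^a+T^{2b-a'})=o(T^b),$$
a contradiction.

**Corollary 2.** If $\|s-s'\|_\infty\le\varepsilon$, monotonicity and shift equivariance give
$$Q_t(q_0,s')\le Q_t(q_0+\varepsilon,s+\varepsilon)=Q_t(q_0,s)+\varepsilon .$$
By symmetry the method is $1$-stable, and Corollary 1 applies with $k=1$. The update (3) is nondecreasing in both arguments and commutes with a common shift. The cascade with one layer is therefore monotone and shift equivariant, and Theorem 1 at $a=1/4$ gives its reliability and its rate. ∎
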